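# The moment threshold for oracle efficiency in partially linear additive models with unbounded predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle efficiency is studied in the partially linear additive model when the nonparametric predictors may be unbounded and need not have a joint density. The data are i.i.d., the components are Lipschitz, the predictors have $q>2$ moments and satisfy an angle condition, and regularity holds near the point of estimation. Dependence among the predictors on rare events determines a critical exponent $p\in[1,2)$. A backfitted kernel estimator is oracally efficient at the point if $1/p-1/q>2/5$, and the linear coefficients are estimated at the root-$n$ rate if $1/p-1/q>1/2$. If either inequality is strictly reversed, there is a design for which no estimator attains the corresponding rate uniformly. The exponent equals 1 for two predictors and is found in closed form for three. With three or more predictors, ten moments are necessary and sufficient for oracle efficiency at every admissible level of dependence, and no finite number of moments guarantees uniform root-$n$ estimation.

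*Keywords:* Backfitting; Concurvity; Heavy tails; Minimax rate; Nadaraya–Watson estimator; Oracle efficiency

## 1. Introduction

The appeal of additive regression is that each component can be estimated as well as if it were the only one, see Stone (1985), Mammen et al. (1999), Horowitz et al. (2006) and Wang and Yang (2007). Ma and Yang (2011) proved this for the partially linear additive model (PLAM)

$$Y_i=m(\mathbf X_i,\mathbf T_i)+\varepsilon_i,\qquad m(\mathbf x,\mathbf t)=c+\theta^T\mathbf t+\sum_{j=1}^d m_j(x_j),\qquad Em_j(X_j)=0, \tag{1}$$

in which we take $d\ge2$ and $\mathbf T\in\mathbb R^{d_1}$, $d_1\ge1$. Their spline-backfitted kernel (SBK) estimator of $m_1$ is within $o_p(n^{-2/5})$ of the "oracle" smoother that knows all other terms, and their estimator of $\theta$ is root-$n$ consistent.

Like most of the literature, they require $\mathbf X$ to have a density bounded away from zero on a cube. Indeed, one of their reasons for the PLAM is that unbounded or discrete predictors can be moved to the linear part. This leaves open whether such predictors can enter nonparametrically at no cost.

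Kohler et al. (2009) give moment conditions for regression with unbounded predictors, but for prediction error, where components need not be separated. Yu et al. (2011) and Ferrere et al. (2026) treat dependent additive designs under bounds on the joint density. The closest work is Wahl (2014), who replaces density bounds by an angle condition. His general bounds charge the $L^2$ approximation error of the nuisance components, and his refinements of that term need further regularity of the design. For Lipschitz components and predictors with $q$ moments, cells of probability about $1/n$ leave a worst-case $L^2$ error of order $n^{1/q-1/2}$. This is $o(n^{-2/5})$ only for $q>10$, and it is never $O(n^{-1/2})$.

We determine the true boundary for i.i.d. data with Lipschitz components, $q>2$ moments, an angle condition and regularity near the point of estimation. It is governed by $\rho=1/p_d(\lambda)-1/q$. Here $\lambda$ measures the distance from concurvity on rare events, and $p_d(\lambda)\in[1,2)$ is the value of an extremal problem. Oracle efficiency holds if $\rho>2/5$ and fails in the minimax sense if $\rho<2/5$. For $\theta$ the boundary is $\rho=1/2$.

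Two predictors behave differently from three. If $g_1+g_2=0$, the two terms have equal size. If $g_1+g_2+g_3=0$, two equal terms can be cancelled by one twice as large. Repeating this on ever rarer events gives additive functions that cancel throughout the sample. The angle condition does not exclude them, because they have infinite variance. The main technical step is to show that such "cascades" are the only obstruction, and then to find the extremal ones.

We do not treat dependent data, uniformity in the point of estimation, or the two boundary cases. The exponent is computed for all $\lambda$ when $d\le3$, and for ranges of $\lambda$ when $d\ge4$.

Section 2 gives the estimators, their properties and the lower bounds. Section 3 evaluates the critical exponent. Assumptions and proofs are collected in Appendix A.

## 2. The estimators

Write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $E_n$ for the sample mean. The population and sample $L^p$ norms are $\|\cdot\|_p$ and $\|\cdot\|_{n,p}$. The letter $G$ denotes a function

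$$G=\gamma_0+\gamma^T\mathbf T+\sum_{j=1}^d g_j(X_j).$$

The angle condition is that, for a constant $L>2$ and all square integrable $g_j$,

$$\operatorname{var}G\ge L^{-1}\Big\{|\gamma|^2+\sum_j\operatorname{var}g_j(X_j)\Big\}. \tag{2}$$

This is the usual exclusion of concurvity, see Donnell et al. (1994). What matters for the tails is a constant $\lambda\in(0,1]$ such that

$$E\Big\{\sum_jg_j(X_j)\Big\}^2\ge\lambda\sum_jEg_j^2(X_j)\quad\text{whenever }\max_jP\{g_j(X_j)\ne0\}\le1/L. \tag{3}$$

Condition (2) implies (3) with $\lambda=L^{-1}(1-L^{-1})$, but $\lambda$ can be much larger.

Call a random vector $\mathbf Z\in\mathbb Z^d$ a *$\lambda$-cascade* if $E|\mathbf Z|^2=\infty$, $E(\sum_jZ_j)^2<\infty$, and

$$E\Big\{\sum_j\varphi_j(Z_j)\Big\}^2\ge\lambda\sum_jE\varphi_j^2(Z_j) \tag{4}$$

for all square integrable $\varphi_j$ with $\varphi_j(0)=0$. Define

$$p_d(\lambda)=\sup\big(\{1\}\cup\{p:E|\mathbf Z|^p<\infty\text{ for some }\lambda\text{-cascade}\}\big),\qquad \rho=\frac1{p_d(\lambda)}-\frac1q .$$

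For a linear functional $\ell$ of $(\gamma_0,\gamma,g_1,\dots,g_d)$ and weights $w\in\mathbb R^n$, let

$$B_\ell(w)=\sup|E_n(wG)-\ell(G)|,$$

where $\gamma_0,\gamma$ are arbitrary and the $g_j$ are 1-Lipschitz. Put

$$\hat w_\ell=\operatorname*{argmin}_w\big\{\|w\|_{n,2}^2+nB_\ell^2(w)\big\}, \tag{5}$$

with $\hat w_\ell=0$ if $B_\ell\equiv\infty$. This convex program is the minimax linear method of Donoho (1994) and Armstrong and Kolesár (2018). It replaces the least squares step of SBK, and it does not use $\lambda$, $q$ or $L$.

Fix a point $x$. Let $W_i=K\{(X_{i1}-x)/h\}/\sum_kK\{(X_{k1}-x)/h\}$ be the Nadaraya–Watson weights. The oracle smoother is $\tilde m_1(x)=\sum_iW_i\{m_1(X_{i1})+\varepsilon_i\}$. With

$$\ell_x(G)=\sum_iW_i\Big\{\gamma_0+\gamma^T\mathbf T_i+\sum_{j\ge2}g_j(X_{ij})\Big\}+E_ng_1,\qquad \ell_k(G)=\gamma_k,$$

the estimators are

$$\hat m_1(x)=\sum_iW_iY_i-E_n(\hat w_{\ell_x}Y),\qquad \hat\theta_k=E_n(\hat w_{\ell_k}Y),\quad1\le k\le d_1 .$$

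Assumptions (A1)–(A4) in Appendix A ask for i.i.d. data, bounded error variance, Lipschitz components, $q>2$ moments of $\mathbf X$, uniformly integrable $|\mathbf T|^2$, and (2)–(3). Assumption (A5) is regularity near $x$, and (A6) takes $h\asymp n^{-1/5}$. A *regular family* is a set of laws satisfying (A1)–(A5) with common constants.

**Theorem 1.** *Under Assumptions (A1)–(A6), uniformly over any regular family and for every $a<\rho$,*

$$\hat m_1(x)-\tilde m_1(x)=o_p(n^{-2/5})+O_p(n^{-a}).$$

*Hence $\hat m_1(x)-m_1(x)=O_p(n^{-2/5}+n^{-a})$, and $\hat m_1(x)$ is oracally efficient if $\rho>2/5$.*

Let $\mathcal H$ be the space of sums $\sum_jg_j(X_j)$ with square integrable terms, which is closed by (2). Let $\tilde{\mathbf T}$ be the residual of $\mathbf T$ after projection on $\mathcal H$, and $\Sigma=\operatorname{cov}(\tilde{\mathbf T})$.

**Theorem 2.** *Uniformly over laws satisfying (A1)–(A4) with common constants, $|\hat\theta-\theta|=O_p(n^{-1/2}+n^{-a})$ for every $a<\rho$. If $\rho>1/2$, then under each such law*

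$$\sqrt n(\hat\theta-\theta)\to_d N\big\{0,\Sigma^{-1}E(\varepsilon^2\tilde{\mathbf T}\tilde{\mathbf T}^T)\Sigma^{-1}\big\}.$$

For constant error variance this is the limit obtained for the slopes by Ma and Yang (2011). The next theorem shows that $\rho$ cannot be improved, even when the design law is known. Note that $\rho<1/2$ forces $p_d(\lambda)>1$.

**Theorem 3.** *Let $q>2$, $p_d(\lambda)>1$ and $a>\rho$.*

(i) *There is a regular family with these $\lambda$ and $q$, a single law of $(\mathbf X,\mathbf T)$ and $N(0,1)$ errors, such that for both $\vartheta=\theta_1$ and $\vartheta=m_1(x)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_P P\big(|\hat\vartheta-\vartheta|>n^{-a}\big)\ge1/2. \tag{6}$$

(ii) *If $3\le d\le11$ and $\lambda<\lambda_d=(d-2)^2/(d^2+4d-4)$, then (6) holds for $\vartheta=m_1(x)$ in such a family where, moreover, $\mathbf X$ has a Lebesgue density and is independent of $\mathbf T$.*

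In the design used for (i), $T_1$ is a function of $\mathbf X$ lying outside $\mathcal H$. Condition (2) allows this, but Assumption (A5) of Ma and Yang (2011) does not. Part (ii) shows that the loss of oracle efficiency does not depend on this feature.

## 3. The critical exponent

For $d\ge3$ and $\lambda\le\lambda_d$, let

$$t_d(\lambda)=\frac{d-1-\sqrt{\lambda(d-1)(d-\lambda)}}{1-\lambda}.$$

This is the root in $[d/2,d-1)$ of $(d-1-t)^2=\lambda(d-1+t^2)$.

**Theorem 4.** (i) *Always $p_d(\lambda)<2$. If $\lambda>(d-2)/(d-1)$, then $p_d(\lambda)=1$. In particular $p_2\equiv1$.*

(ii) *If $d\ge3$ and $\lambda\le\lambda_d$, then $p_d(\lambda)\ge2\log t_d(\lambda)/\log(d-1)$, with equality for $d\le11$.*

(iii) *For three predictors,*

$$p_3(\lambda)=\begin{cases}2\log_2\dfrac{2-\sqrt{2\lambda(3-\lambda)}}{1-\lambda},&\lambda\le1/17,\\[2mm] 2\log_2\big\{2-2\sqrt{\lambda/(1-\lambda)}\big\},&1/17\le\lambda\le(7-4\sqrt2)/17,\\[1mm] 1,&\lambda\ge(7-4\sqrt2)/17.\end{cases}$$

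For $d\ge3$, parts (i) and (ii) give $p_d(\lambda)\to2$ as $\lambda\to0$. Theorems 1–4 therefore yield the following.

**Corollary 1.** *Assume (A1)–(A6). If $d=2$, every $q>2$ gives oracle efficiency at $x$ and root-$n$ estimation of $\theta$. If $d\ge3$, uniform oracle efficiency is attainable in every regular family, whatever $\lambda$, if and only if $q\ge10$. If $d\ge3$, for every finite $q$ there is a regular family in which no estimator of $\theta$ is uniformly root-$n$ consistent.*

**Table 1.** Critical numbers of moments, computed from Theorem 4.

| $d$ | $\lambda$ | $p_d(\lambda)$ | Oracle efficiency | Root-$n$ slope |
|---|---|---|---|---|
| 3 | 0.05 | 1.23 | 2.44 | 3.22 |
| 3 | 0.01 | 1.65 | 4.88 | 9.52 |
| 3 | 0.001 | 1.89 | 7.73 | 34.0 |
| 10 | 0.45 | 1.48 | 3.60 | 5.62 |
| 10 | 0.25 | 1.59 | 4.39 | 7.83 |
| 10 | 0.05 | 1.80 | 6.46 | 18.3 |

High correlation alone does no harm. Suppose each pair $(X_j,X_k)$ has a square integrable density $f_{jk}$ relative to the product of its marginal laws, as under a nonsingular Gaussian copula. If $g_j,g_k$ are supported on $S_j,S_k$, then

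$$|Eg_jg_k|\le\|g_j\|_2\|g_k\|_2\Big(\iint_{S_j\times S_k}f_{jk}^2\Big)^{1/2}.$$

So (3) holds for any $\lambda<1$ once $L$ is large. Under the remaining assumptions, any $q>2$ then suffices in every dimension.

## Appendix A

The assumptions are as follows.

(A1) The observations are i.i.d., $E(\varepsilon\mid\mathbf X,\mathbf T)=0$ and $E(\varepsilon^2\mid\mathbf X,\mathbf T)\le L$.

(A2) Each $m_j$ is $L$-Lipschitz on $\mathbb R$.

(A3) $E|X_j|^q\le L$ with $q>2$, and $E\Psi(|\mathbf T|)\le L$ for a fixed $\Psi\ge0$ with $\Psi(t)/t^2\to\infty$.

(A4) Conditions (2) and (3) hold.

(A5) On $[x-1/L,x+1/L]$, $X_1$ has a density $f_1$ with $1/L\le f_1\le L$ and $|f_1'|\le L$, and $|m_1''|\le L$. For $u$ in this interval, $E(|\mathbf T|\mid X_1=u)\le L$ and $P(X_j\in\cdot\mid X_1=u)\le LP(X_j\in\cdot)$, $j\ge2$.

(A6) $K$ is a bounded symmetric density on $[-1,1]$, and $h\asymp n^{-1/5}$.

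For a single law with $E|\mathbf T|^2<\infty$, a suitable $\Psi$ always exists. Below, $C$ is a generic constant, $p'$ is the exponent conjugate to $p$, and $z^{\langle\kappa\rangle}=\operatorname{sign}(z)|z|^\kappa$ is applied coordinatewise.

**Lemma A.1.** *Let $p>p_d(\lambda)$, and let $\xi\in\mathbb R^d$ satisfy $E|\xi|^p<\infty$ and $E(\sum_j\xi_j)^2<\infty$. Suppose that, for some $R$, (4) holds for $\xi$ and all square integrable $\varphi_j$ vanishing on $[-R,R]$. Then $E|\xi|^2<\infty$.*

**Proof.** Otherwise $Z_j=\lfloor\xi_j\rfloor I(|\xi_j|>R)$, which differs from $\xi_j$ by a bounded amount, defines a $\lambda$-cascade with $p$ moments. □

The next lemma carries the angle condition from $L^2$ down to $L^p$. Self-improvement of this kind is familiar for elliptic equations (Meyers, 1963) and for expander graphs (Matoušek, 1997).

**Lemma A.2.** *Let $p_d(\lambda)<p_1<p<2$. There are $\eta,C>0$, depending only on $p,p_1,\lambda,L,\Psi,d,d_1$, with the following property. Suppose $(\mathbf X,\mathbf T)$ satisfies (2), $E\Psi(|\mathbf T|)\le L$, and (3) with $\lambda-\eta$ in place of $\lambda$. Then every $G$ with centered square integrable $g_j$ satisfies*

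$$|\gamma_0|+|\gamma|+\sum_j\|g_j\|_{p_1}\le C\|G\|_p .$$

**Proof.** Put $\xi_j=g_j(X_j)$ and $N(\xi)=\sup_{t>0}t\,P(|\xi|_\infty>t)^{1/p}$. Since $\|g_j\|_{p_1}\le CN(\xi)$, it suffices to bound $|\gamma_0|+|\gamma|+N(\xi)$. If this is impossible, there is a sequence of laws and functions with

$$\eta_k\to0,\qquad|\gamma_0^k|+|\gamma^k|+N(\xi^k)=1,\qquad\|G^k\|_p\to0 .$$

*Step 1.* Along a subsequence, $(\gamma_0^k,\gamma^k)\to(\gamma_0,\gamma)$ and $(\xi^k,\mathbf T^k)\to(\xi,\mathbf T)$ in law. The limit satisfies $\gamma_0+\gamma^T\mathbf T+\sum_j\xi_j=0$. The bound on $N(\xi^k)$ gives $E\xi=0$ and $E|\xi|^{p_1}<\infty$.

As $|\mathbf T^k|^2$ is uniformly integrable, (2) passes to the limit for bounded continuous functions of the $\xi_j$. So does (3), with constant $\lambda$, for such functions vanishing on $[-L^{1/p},L^{1/p}]$. Both extend by density to square integrable functions. Lemma A.1 gives $E|\xi|^2<\infty$, and then (2) gives $\gamma=0$, $\xi=0$ and $\gamma_0=0$.

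*Step 2.* Thus $N(\xi^k)\to1$ while $\xi^k\to0$ in probability. So there are $t_k\to\infty$ with $t_k^pP(|\xi^k|_\infty>t_k)\ge1/2$. The measures $\mu_k=t_k^pP(\xi^k/t_k\in\cdot)$ satisfy

$$\mu_k(|z|_\infty>t)\le t^{-p},\qquad\mu_k(|z|_\infty\ge1)\ge\tfrac12,\qquad\int\Big|\sum_jz_j\Big|^pd\mu_k=E\Big|\sum_j\xi_j^k\Big|^p\to0 .$$

A subsequence converges, against bounded continuous functions vanishing near the origin, to a measure $\mu$ on $\mathbb R^d\setminus\{0\}$. This measure is nonzero, obeys the same tail bound, and is carried by $\{\sum_jz_j=0\}$.

If $\varphi_j$ vanishes near 0, then $\varphi_j(\xi_j^k/t_k)$ is nonzero with probability tending to 0. Hence (3) gives

$$\int\Big\{\sum_j\varphi_j(z_j)\Big\}^2d\mu\ge\lambda\sum_j\int\varphi_j^2(z_j)\,d\mu \tag{A.1}$$

for bounded continuous $\varphi_j$ vanishing near 0. By density it holds for all square integrable $\varphi_j$ with $\varphi_j(0)=0$.

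Apply Lemma A.1, with exponent $p_1$ and $R=1$, to the normalized restriction of $\mu$ to $\{|z|_\infty>1/2\}$. It shows that $|z|^2$ is integrable on that set. It is also integrable near the origin, because $p<2$. Taking $\varphi_j(z_j)=z_j$ in (A.1) gives $0\ge\lambda\int|z|^2d\mu>0$, a contradiction. □

**Lemma A.3.** *If $E|X|^q\le L$ and $0<\pi<1$, there is a step function $Q$ such that each value of $Q(X)$ has probability at least $\pi$, and $\|X-Q(X)\|_p\le C\pi^{1/p-1/q}$ for $1\le p\le2$.*

**Proof.** Let $X^*$ be $X$ clipped to $[-R,R]$, with $R=\pi^{-1/q}$. Then $E|X-X^*|^p\le LR^{p-q}=L\pi^{1-p/q}$.

Starting from $u_0=-\infty$, let $u_k$ be the least $u$ with $P(u_{k-1}<X^*\le u)\ge\pi$, as long as one exists. Map $X^*\in(u_{k-1},u_k]$ to $u_k$, and map the remainder to the last $u_k$. The points $u_k$ cut $[-R,R]$ into gaps, each of probability at most $\pi$, of total length at most $2R$. Hence $E|X^*-Q(X)|^p\le\pi(2R)^p$. □

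Fix $p_d(\lambda)<p_1<p<2$, which Theorem 4(i) permits. Let $Q_j$ be given by Lemma A.3 for $X_j$ with $\pi_n=n^{-1}\log^2n$. Let $\mathcal V$ consist of the $G$ whose $g_j$ are functions of $Q_j(X_j)$. Consider functionals, possibly depending on the sample, of the form

$$\ell(G)=\beta_0\gamma_0+\beta^T\gamma+\sum_jE_n(v_jg_j),\qquad v_j\in\mathbb R^n,\quad E_nv_j=\beta_0, \tag{A.2}$$

and put $|\ell|=|\beta_0|+|\beta|+\sum_j\|v_j\|_{n,p_1'}$.

**Lemma A.4.** *Under (A1), (A3) and (A4), there is $C_n=O_p(1)$ such that every $\ell$ in (A.2) has weights $w$ with $\|w\|_{n,p'}\le C_n|\ell|$ and $E_n(wG)=\ell(G)$ on $\mathcal V$. Any $w$ with the last property satisfies*

$$B_\ell(w)\le(\|w\|_{n,p'}+|\ell|)\,O_p(\pi_n^{1/p-1/q}). \tag{A.3}$$

*Both orders are uniform over laws with common constants.*

**Proof.** We first show

$$\sup_{G\in\mathcal V\setminus\{0\}}\big|\|G\|_{n,2}^2/\|G\|_2^2-1\big|=o_p(1). \tag{A.4}$$

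Consider a $D$-dimensional space on which $\|G\|_\infty^2\le R\|G\|_2^2$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the supremum over that space exceeds $\epsilon\in(0,1)$ with probability at most $2D\exp\{-n\epsilon^2/(3R)\}$. On $\mathcal V_0=\{G\in\mathcal V:\gamma=0\}$, (2) gives $R,D\le C/\pi_n$, so (A.4) holds there.

Expanding in an orthonormal basis of $\mathcal V_0$ gives

$$E\sup_{G\in\mathcal V_0,\ \|G\|_2=1}|(E_n-E)(T_kG)|^2\le CET_k^2/(n\pi_n)\to0 .$$

Also $(E_n-E)\mathbf T\mathbf T^T=o_p(1)$, by uniform integrability. Finally, $G=\gamma^T\mathbf T+G_0$ with $G_0\in\mathcal V_0$ has $|\gamma|+\|G_0\|_2\le C\|G\|_2$ by (2). This proves (A.4).

The space $\mathcal V$ contains the constants, each single $g_j$, and the indicator of its support. So by (A.4), with probability tending to 1, the empirical law of $(Q_1(X_1),\dots,Q_d(X_d),\mathbf T)$ satisfies (2) and (3) with $2L$ and $\lambda-\eta$, for any fixed $\eta>0$. Moreover $E_n\Psi(|\mathbf T|)=O_p(1)$.

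The value $\ell(G)$ is unchanged when constants are moved between $\gamma_0$ and the $g_j$, so we may take $E_ng_j=0$. Lemma A.2, applied to the empirical law, and Hölder's inequality give $|\ell(G)|\le C_n|\ell|\,\|G\|_{n,p}$ on $\mathcal V$. The Hahn–Banach theorem supplies $w$.

For (A.3), replace each 1-Lipschitz $g_j$ by $g_j\circ Q_j$. This changes $E_n(wG)-\ell(G)$ by at most

$$\sum_jE_n\{(|w|+|v_j|)\,|X_j-Q_j(X_j)|\}.$$

Now apply Hölder's inequality, Lemma A.3 and Markov's inequality. □

**Lemma A.5.** *Under (A3) and (A4), the functions of $(\mathbf X,\mathbf T)$ in $L^{p_1'}\cap\mathcal H^\perp$ are dense in $\mathcal H^\perp\subset L^2$.*

**Proof.** Let $F\in L^2$ be orthogonal to all of them. We must show $F\in\mathcal H$. By the Hahn–Banach theorem, $F$ is an $L^{p_1}$ limit of elements of $\mathcal H$. By Lemma A.2, their centered components converge in $L^{p_2}$ for $p_d(\lambda)<p_2<p_1$. Thus $F=\gamma_0+\sum_jg_j(X_j)$ with $g_j\in L^{p_2}$. By (3), Lemma A.1 applies to $\xi_j=g_j(X_j)$, so each $g_j$ is in $L^2$. □

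The last two lemmas concern the critical exponent. The *moment index* of $\mathbf Z$ is $\sup\{s:E|\mathbf Z|^s<\infty\}$. For $0\le\tau\le1$, put

$$F_\tau(y)=(1-\tau)\Big(\sum_jy_j\Big)^2+\frac{\tau}{d-1}\sum_{j<k}(|y_j|-|y_k|)^2 .$$

The use of signed powers as test functions follows Matoušek (1997).

**Lemma A.6.** *If a $\lambda$-cascade has moment index $2\kappa>0$, then for every $\tau\in[0,1]$,*

$$\lambda\le\max\Big\{F_\tau(y)/|y|^2:\ y=z^{\langle\kappa\rangle},\ \sum_jz_j=0,\ z\ne0\Big\}.$$

**Proof.** Suppose the maximum is less than some $\lambda'<\lambda$. By compactness there is $\epsilon>0$ with the following property: $F_\tau(y)\le\lambda'|y|^2$ whenever $|y-z^{\langle\kappa\rangle}|_\infty\le\epsilon$ for some $z$ with $|z|_\infty=1$ and $|\sum_jz_j|\le\epsilon$.

Choose $0<\kappa_1<\kappa\le\kappa_2\le1$ with $E|\mathbf Z|^{2\kappa_2}=\infty$ and $u^{\kappa_1}-u^{\kappa_2}\le\epsilon$ on $[0,1]$. Let $\chi(t)=\min(t^{\kappa_2},Mt^{\kappa_1})$ and $y_j=\operatorname{sign}(Z_j)\chi(|Z_j|)$, which is square integrable. Applying (4) to $\sum_jy_j$ and to each $|y_j|-|y_k|$ gives $EF_\tau(y)\ge\lambda E|y|^2$.

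Write $S=\sum_jZ_j$. For $0\le u\le1$ we have $u^{\kappa_2}\le\chi(ut)/\chi(t)\le u^{\kappa_1}$. Hence $F_\tau(y)\le\lambda'|y|^2$ when $|S|\le\epsilon|\mathbf Z|_\infty$. Otherwise $F_\tau(y)\le C(|S|/\epsilon)^{2\kappa_2}$. Therefore

$$(\lambda-\lambda')E|y|^2\le CE(|S|/\epsilon)^{2\kappa_2}<\infty .$$

Letting $M\to\infty$ contradicts the choice of $\kappa_2$. □

**Lemma A.7.** *Let $b=d-1\ge2$ and $1<t<b$. Let $P(J=i)\propto t^{-2i}$ for $i\ge0$, and $V=(-b)^J$. Let $\mathbf Z$ be $V$ times an independent uniform permutation of $(-b,1,\dots,1)$.*

(i) *If $t\ge d/2$ and $\lambda=(b-t)^2/(b+t^2)$, then $\{Z_jI(|Z_j|>1)\}_j$ is a $\lambda$-cascade with moment index $2\log t/\log b$. Moreover, for all square integrable $\varphi_j$,*

$$\operatorname{var}\sum_j\varphi_j(Z_j)\ge\lambda\sum_j\operatorname{var}\varphi_j(Z_j). \tag{A.5}$$

(ii) *If $d=3$, $t<3/2$ and $\lambda=(2-t)^2/\{4+(2-t)^2\}$, there is a $\lambda$-cascade with moment index $2\log_2t$.*

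**Proof.** (i) Let $\|\cdot\|$ be the norm of $L^2(V)$, and $U\varphi(z)=\varphi(-bz)$. Then $\|U\varphi\|\le t\|\varphi\|$, with equality if $\varphi(V)=0$ on $\{|V|=1\}$. Put

$$\bar\varphi=d^{-1}\sum_j\varphi_j,\qquad\psi_j=\varphi_j-\bar\varphi,\qquad A_0=\|\bar\varphi\|^2,\qquad A_1=d^{-1}\sum_j\|\psi_j\|^2 .$$

If all $\psi_j(V)$ vanish on $\{|V|=1\}$, then

$$E\Big\{\sum_j\varphi_j(Z_j)\Big\}^2=\|b\bar\varphi+U\bar\varphi\|^2+d^{-1}\sum_j\|U\psi_j-\psi_j\|^2\ge(b-t)^2A_0+(t-1)^2A_1,$$

$$\sum_jE\varphi_j^2(Z_j)=d^{-1}\sum_j\big(b\|\varphi_j\|^2+\|U\varphi_j\|^2\big)\le(b+t^2)(A_0+A_1).$$

Since $t-1\ge b-t$, inequality (4) holds for these $\varphi_j$. They include all functions vanishing on $[-1,1]$, which proves (4) for the truncated vector. That vector has bounded sum, and its moment of order $s$ is finite exactly when $b^s<t^2$.

For (A.5), first center the sum. Then add constants with zero total so that all $\varphi_j(1)$ agree, and use the same two displays.

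(ii) Give $V$ an independent random sign. With odds $3-2t$ to 1, use a permutation of $(1,-1,0)$ in place of $(-2,1,1)$. Let the $\varphi_j$ vanish on $[-1,1]$. The displays above still hold for the old pattern. For the new one, writing $\check\psi(z)=\psi(-z)$ and using $\sum_j\psi_j=0$,

$$E\Big\{\sum_j\varphi_j(Z_j)\Big\}^2\ge\frac16\sum_{j\ne k}\|\psi_j+\check\psi_k\|^2=\frac16\sum_j\big(4\|\psi_j\|^2-2\langle\psi_j,\check\psi_j\rangle\big)\ge A_1,$$

while $\sum_jE\varphi_j^2(Z_j)=2(A_0+A_1)$. Now $(t-1)^2+3-2t=(2-t)^2$ and $2+t^2+2(3-2t)=4+(2-t)^2$. So the mixture satisfies (4) with the stated $\lambda$ for these $\varphi_j$. Truncate as in (i). □

**Proof of Theorem 1.** The weights (5) depend only on the predictors. Hence $E_n(\hat w_\ell\varepsilon)$ has conditional mean zero and conditional variance at most $L\|\hat w_\ell\|_{n,2}^2/n$. By (A2) and (5), any competing weights $w$ give

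$$E_n(\hat w_\ell Y)-\ell(m)=O_p(1)\big\{n^{-1/2}\|w\|_{n,2}+B_\ell(w)\big\}. \tag{A.6}$$

Choose $p$ with $1/p-1/q>a$. We approximate $\ell_x$ by a functional (A.2) with bounded $v_j$. Let $Q_j^*$ be given by Lemma A.3 with $\pi_n^*=n^{-4/5}\log^2n$. Set $\beta_0=1$, $\beta=\sum_iW_i\mathbf T_i$ and $v_1=1$. For $j\ge2$ and each cell $I$ of $Q_j^*$, give the observations with $X_{ij}\in I$ the value

$$v_j=\frac{\sum_{i:X_{ij}\in I}W_i}{n^{-1}\#\{i:X_{ij}\in I\}} .$$

By (A5), $(nh)^{-1}\sum_{i:X_{ij}\in I}K\{(X_{i1}-x)/h\}$ has mean at most $L^2P(X_j\in I)$. Since $nh\pi_n^*\asymp\log^2n$, Bernstein's inequality and a union bound show that, with probability tending to 1:

- each such sum is at most $2L^2P(X_j\in I)$;
- each cell frequency is at least $P(X_j\in I)/2$;
- the kernel density estimate at $x$ is at least $1/(2L)$.

Thus $0\le v_j\le C$, and $\beta=O_p(1)$ by (A5). The resulting functional $\ell$ has $|\ell|=O_p(1)$.

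The functionals $\ell$ and $\ell_x$ agree when each $g_j$, $j\ge2$, is a function of $Q_j^*$. For 1-Lipschitz $g_j$ they therefore differ by at most

$$\sum_{j\ge2}\sum_i(W_i+C/n)\,|X_{ij}-Q_j^*(X_{ij})|=O_p\{(\pi_n^*)^{1-1/q}\}=o_p(n^{-2/5}),$$

by (A5), Lemma A.3 and $q>2$. So the weights that Lemma A.4 provides for $\ell$ satisfy $\|w\|_{n,2}=O_p(1)$ and $B_{\ell_x}(w)=O_p(n^{-a})+o_p(n^{-2/5})$. Finally,

$$\hat m_1(x)-\tilde m_1(x)=\ell_x(m)-E_n(\hat w_{\ell_x}Y)-E_nm_1,$$

and $E_nm_1=O_p(n^{-1/2})$. The first claim follows from (A.6). The second follows from the usual bias and variance bounds for $\tilde m_1(x)$. □

**Proof of Theorem 2.** The functional $\ell_k$ has the form (A.2) with $|\ell_k|=1$. The rate follows from Lemma A.4 and (A.6).

Now fix the law and take $1/p-1/q>1/2$. Let $\omega^*=(\Sigma^{-1}\tilde{\mathbf T})_k$ and $\sigma^2=E\omega^{*2}=(\Sigma^{-1})_{kk}$. By Lemma A.5, $\tilde{\mathbf T}$ can be approximated in $L^2$ by a vector $\mathbf T^\circ$ with entries in $L^{p_1'}\cap\mathcal H^\perp$. Let $\omega$ be the $k$th entry of $\{E(\mathbf T^\circ\mathbf T^T)\}^{-1}\mathbf T^\circ$. Then $E(\omega\mathbf T)$ is the $k$th unit vector, $E(\omega\mid X_j)=0$, and $\|\omega-\omega^*\|_2$ is as small as we wish.

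On $\mathcal V$, the functional $\ell(G)=\gamma_k-E_n(\omega G)$ has the form (A.2). Its coefficients $\beta_0,\beta$ are $o_p(1)$, and $-v_j$ consists of the sample averages of $\omega$ over the cells of $Q_j$. Put

$$\omega_M=\omega I(|\omega|\le M)-E\{\omega I(|\omega|\le M)\mid X_j\}.$$

The cell averages of $\omega_M$ are bounded and have mean square at most $4M^2/(n\pi_n)\to0$. Cell averaging is a contraction in $\|\cdot\|_{n,p_1'}$, and $\|\omega-\omega_M\|_{p_1'}\to0$ as $M\to\infty$. Hence $|\ell|=o_p(1)$.

Add to $\omega$ the weights that Lemma A.4 gives for $\ell$. The sum $w$ represents $\ell_k$ on $\mathcal V$. It has $\|w\|_{n,2}=\|\omega\|_2+o_p(1)$, and $B_{\ell_k}(w)=o_p(n^{-1/2})$ by (A.3). Consequently $\hat w=\hat w_{\ell_k}$ satisfies

$$\|\hat w\|_{n,2}^2+nB_{\ell_k}^2(\hat w)\le\sigma^2+o_p(1). \tag{A.7}$$

The function $\omega^*$ is an $L^2$ limit of functions $G$ with Lipschitz $g_j$ and $\gamma_k=\sigma^2$. For each of these, (A.7) gives $E_n(\hat wG)=\sigma^2+o_p(1)$. Hence $E_n(\hat w\omega^*)=\sigma^2+o_p(1)$. Together with (A.7) this gives $\|\hat w-\omega^*\|_{n,2}=o_p(1)$, and then $nB_{\ell_k}^2(\hat w)=o_p(1)$. Therefore

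$$\hat\theta_k-\theta_k=E_n(\omega^*\varepsilon)+o_p(n^{-1/2})$$

for each $k$, and the central limit theorem applies. □

**Proof of Theorem 3.** (i) Choose $1<p<p_d(\lambda)$ with $1/p-1/q<a$, and a $\lambda$-cascade $\mathbf Z$ with $p$ moments. After mixing with a point mass, we may assume $P(\mathbf Z=0)\ge1/2$. For each integer $R\ge0$, the vector $Z_j^R=Z_jI(|Z_j|>R)$ is again a $\lambda$-cascade.

*The linear predictor.* We claim that, for some $R$, $\sum_jZ_j^R$ is not of the form $\gamma_0+\sum_j\varphi_j^R(Z_j^R)$ with square integrable terms. Suppose it is, for every $R$, and normalize $\varphi_j^R(0)=0$. The atom at the origin forces $\gamma_0=0$. So the variables $D_j^R=Z_j^R-\varphi_j^R(Z_j^R)$ sum to zero.

Each difference $D_j^R-D_j^0$ is a square integrable function of $Z_j$ vanishing at 0, so (4) shows that it is zero. But $D_j^R=0$ when $|Z_j|\le R$. Letting $R\to\infty$ gives $D_j^0=0$. Thus every $Z_j$ is square integrable, a contradiction.

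Rename this $\mathbf Z^R$ as $\mathbf Z$ and put $T_1=\sum_jZ_j$. Let any further $T_k$ be independent standard normals. By (4) and the atom at the origin, (A.5) holds with $\lambda/2$. So the additive space is closed, and $T_1$ is at positive distance from it. This gives (2) for $(\mathbf Z,\mathbf T)$ with some $L$.

*The additive predictors.* Relabel so that $EZ_1^2=\infty$, and pick an atom $z_0\notin\{0,EZ_1\}$ of $Z_1$. With $U$ independent and uniform on $[-1,1]$, put

$$X_1=x+Z_1^{\langle p/q\rangle}-z_0^{\langle p/q\rangle}+\operatorname{sign}(Z_1-z_0)+UI(Z_1=z_0),\qquad X_j=Z_j^{\langle p/q\rangle},\quad j\ge2 .$$

Then (A3) holds for large $L$. So do the design conditions in (A5), because $X_1\in[x-1,x+1]$ exactly when $Z_1=z_0$.

A function of $X_1$ is a function of $Z_1$ plus a term orthogonal to all functions of $(\mathbf Z,\mathbf T)$, so (2) persists. A function $g_j(X_j)$ that is nonzero with probability below $1/2$ vanishes on $\{Z_j=0\}$. Hence (3) follows from (4) and $\lambda\le1$.

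*The two hypotheses.* Let $M=n^{1/p}$ and $\delta=n^{1/q-1/p}$, and let $Z_j^*$ be $Z_j$ clipped to $[-M,M]$. Compare $m\equiv0$ with

$$\theta=(-\delta,0,\dots,0)^T,\qquad m_j(X_j)=\delta(Z_j^*-EZ_j^*),\qquad c=\delta\sum_jEZ_j^*.$$

On the support of $X_j$, the function $m_j$ has Lipschitz constant at most $\delta(q/p)M^{1-p/q}=q/p$. It extends to $\mathbb R$ with the same constant, and $m_1$ is constant near $x$. So these laws, over all $n$, form a regular family.

The two regression functions coincide unless $|\mathbf Z|_\infty>M$. This event has probability $o(1/n)$, because $E|\mathbf Z|^p<\infty$. The total variation distance between the two sample laws therefore tends to zero. Yet $\theta_1$ differs by $\delta$, and $m_1(x)$ differs by $\delta\{|z_0-EZ_1|+o(1)\}$. Since $\delta n^a\to\infty$, (6) follows.

(ii) By Theorem 4(ii), we can choose $t\in(d/2,t_d(\lambda))$ and $1<p<2\log t/\log(d-1)$ with $1/p-1/q<a$. The untruncated $\mathbf Z$ of Lemma A.7 has $p$ moments and satisfies (A.5) with some $\lambda'\in(\lambda,1)$. Put

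$$X_j=x+A(Z_j^{\langle p/q\rangle}-1)+U_j,$$

where the $U_j$ are independent and uniform on $[-1,1]$. Take $A$ so large that distinct values of $AZ_j^{\langle p/q\rangle}$ are at least 4 apart. Let $\mathbf T$ be independent standard normal.

By orthogonality, as in (i), (A.5) holds for functions of the $X_j$. This gives (2). It also gives (3), with constant $\lambda'(1-1/L)\ge\lambda$ for large $L$. Here $\sum_jZ_j=0$, and $EZ_1=0$ by symmetry. Now use the two hypotheses of (i) with $\theta=0$ and $z_0=1$. □

**Proof of Theorem 4.** (i) For $\tau=0$, the maximum in Lemma A.6 is continuous in $\kappa$ and is zero at $\kappa=1$. Hence $p_d(\lambda)<2$.

If $\sum_jz_j=0$ and $y=z^{\langle\kappa\rangle}$, subadditivity gives $|y_j|\le\sum_{k\ne j}|y_k|$. Thus $2\sum_{j<k}|y_jy_k|\ge|y|^2$, and $F_1(y)\le|y|^2(d-2)/(d-1)$. Lemma A.6 now gives the second claim.

The lower bounds in (ii) and (iii) come from Lemma A.7. For the upper bounds, consider a cascade with moment index $2\kappa\in(1,2)$.

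(ii) Let $y=z^{\langle\kappa\rangle}$ with $\sum_jz_j=0$. We may assume $\sum_jy_j>0$. Scale $y$ so that its $l$ positive entries have mean 1. Write the sum and the sum of squares of the absolute values of its negative entries as $kv$ and $kv^2$, with real $k\ge1$. Jensen's and Hölder's inequalities give

$$l\le\sum_{y_j>0}y_j^{1/\kappa}=\sum_{y_j<0}|y_j|^{1/\kappa}\le kv^{1/\kappa}.$$

With $u=l/k$ we get $v\ge u^\kappa$. Hence $0<\sum_jy_j\le l(1-u^{\kappa-1})$ and $|y|^2\ge l(1+u^{2\kappa-1})$. So $1<u\le l$, and

$$\frac{F_0(y)}{|y|^2}\le l\,\Gamma(u),\qquad\Gamma(u)=\frac{(1-u^{\kappa-1})^2}{1+u^{2\kappa-1}} .$$

The function $\Gamma$ increases on $(1,9]$. To see this, put $\epsilon=1-\kappa$ and $r=u^{1-2\epsilon}/(1+u^{1-2\epsilon})\in[1/2,9/10]$. Using $s/(e^s-1)\ge1-s/2$,

$$\frac{d\log\Gamma}{d\log u}=\frac{2\epsilon}{u^\epsilon-1}-(1-2\epsilon)r\ge\frac2{\log u}-r+\epsilon(2r-1)\ge\frac2{\log9}-\frac9{10}>0 .$$

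If $l=d-1$, then $k=1$ and $u=l$. Otherwise $l\le9$, since $d\le11$. In both cases

$$l\,\Gamma(u)\le l\,\Gamma(l)=\frac{(l^{1-\kappa}-1)^2}{1+l^{1-2\kappa}},$$

which increases in $l$. With $b=d-1$ and $t=b^\kappa$, Lemma A.6 therefore gives $\lambda\le(b-t)^2/(b+t^2)$. That is, $t\le t_d(\lambda)$.

(iii) The first case is (ii). For the others, put $t=2^\kappa$. Up to sign and order, $z=(z_1,z_2,-z_1-z_2)$ with $z_1,z_2\ge0$. Let $D=\sum_jy_j$. We use the known inequality $0\le D\le(2-t)\sqrt{y_1y_2}$ (Jameson, 2014), which can be proved as follows. For a constant $C_\kappa>0$,

$$D=C_\kappa\int_0^\infty(1-e^{-sz_1})(1-e^{-sz_2})s^{-1-\kappa}\,ds .$$

The function $v\mapsto\log(1-e^{-e^v})$ is concave. So the integral does not decrease when $z_1$ and $z_2$ are both replaced by $\sqrt{z_1z_2}$, which is the inequality.

Let $\lambda'=(2-t)^2/\{4+(2-t)^2\}$. Direct expansion gives

$$F_{2\lambda'}(y)-\lambda'|y|^2=(1-\lambda')D^2-4\lambda'y_1y_2\le0 .$$

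By Lemma A.6, $\lambda\le\lambda'$, that is, $t\le2-2\sqrt{\lambda/(1-\lambda)}$. The right side equals $\sqrt2$ at $\lambda=(7-4\sqrt2)/17$, which completes the proof. □

## References

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

Donnell, D.J., Buja, A., Stuetzle, W., 1994. Analysis of additive dependencies and concurvities using smallest additive principal components. Ann. Statist. 22, 1635–1673.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Horowitz, J., Klemelä, J., Mammen, E., 2006. Optimal estimation in additive regression models. Bernoulli 12, 271–298.

Jameson, G.J.O., 2014. Some inequalities for $(a+b)^p$ and $(a+b)^p+(a-b)^p$. Math. Gazette 98, 96–103.

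Kohler, M., Krzyżak, A., Walk, H., 2009. Optimal global rates of convergence for nonparametric regression with unbounded data. J. Statist. Plann. Inference 139, 1286–1296.

Ma, S., Yang, L., 2011. Spline-backfitted kernel smoothing of partially linear additive model. J. Statist. Plann. Inference 141, 204–219.

Mammen, E., Linton, O., Nielsen, J., 1999. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 27, 1443–1490.

Matoušek, J., 1997. On embedding expanders into $\ell_p$ spaces. Israel J. Math. 102, 189–197.

Meyers, N.G., 1963. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa 17, 189–206.

Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.

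Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wang, L., Yang, L., 2007. Spline-backfitted kernel smoothing of nonlinear additive autoregression model. Ann. Statist. 35, 2474–2503.

Yu, K., Mammen, E., Park, B.U., 2011. Semi-parametric regression: efficiency gains from modeling the nonparametric part. Bernoulli 17, 736–748.
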